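# A SHORT PROOF OF THE STATE DECOMPOSITION THEOREM FOR MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

Madras and Randall bounded the spectral gap of a reversible Markov chain in terms of the gaps of its restrictions to overlapping sets and the gap of a finite chain that records the overlaps. We derive their theorem directly from the definition of the gap, using one identity for sums of squares and the minimization of one quadratic. The proof gives the factor $\Theta^{-1}$ in place of $\Theta^{-2}$, where $\Theta$ is the maximum overlap, and an example shows that this exponent is optimal. We also give a short proof of their companion theorem on mixtures.

## 1. Introduction and main results

A Markov chain has a large spectral gap if every function that changes little in a typical step is nearly constant. Suppose this is known for the restriction of the chain to each of several sets that cover the state space. Such a function is then close to some constant on each set. Where sets overlap, their constants are close to the same function, and hence to one another. The aim of this paper is to show that this observation, written out in mean square, proves the State Decomposition Theorem of Madras and Randall (2002).

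State spaces are arbitrary, sets and functions are measurable, and functions are real valued. For a Markov kernel $R$ that is reversible with respect to a probability measure $\mu$, put

$$
\mathcal E_R(f)=\frac12\iint (f(x)-f(y))^2\,\mu(dx)R(x,dy),
\qquad
\operatorname{Gap}(R)=\inf_f\frac{\mathcal E_R(f)}{\operatorname{Var}_\mu(f)}.
\tag{1}
$$

The infimum runs over all $f\in L^2(\mu)$ of positive variance. If there are none, we set the gap equal to 1.

Fix a kernel $P$ on $\Omega$, reversible with respect to a probability measure $\pi$, and a cover $\Omega=A_1\cup\dots\cup A_m$ with $w_i:=\pi[A_i]>0$. Write

$$
I(x)=\{i:x\in A_i\},\qquad \Theta=\max_{x\in\Omega}|I(x)|.
$$

The restriction $P_{[A_i]}$ is the chain on $A_i$ that follows $P$, but stays put whenever $P$ would leave $A_i$. It is reversible with respect to $\pi(\,\cdot\mid A_i)$. The overlaps are recorded by the chain $P_H$ on $\{1,\dots,m\}$ with

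$$
P_H(i,j)=\frac{\pi[A_i\cap A_j]}{\Theta\,w_i}\qquad(i\ne j)
\tag{2}
$$

and the remaining probability on the diagonal. It is reversible with respect to the distribution proportional to $(w_1,\dots,w_m)$.

**THEOREM 1.1 (State decomposition).** *For every such chain and cover,*

$$
\operatorname{Gap}(P)\ \ge\ \frac1\Theta\,\operatorname{Gap}(P_H)\,\min_{1\le i\le m}\operatorname{Gap}(P_{[A_i]}).
$$

Theorem 1.1 of Madras and Randall (2002) is this inequality with the smaller factor $\Theta^{-2}$.

Their second theorem concerns mixtures. Take all densities with respect to a fixed measure $\lambda$, and let $R$ be reversible with respect to a probability density $\rho$. For a probability density $\zeta$ that vanishes wherever $\rho$ does, the Metropolis–Hastings chain $R^{[\zeta]}$ proposes a move from $x$ to $y$ according to $R$ and accepts it with probability $\min\{1,\zeta(y)\rho(x)/(\zeta(x)\rho(y))\}$. This chain is reversible with respect to $\zeta$.

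**THEOREM 1.2 (Density decomposition).** *Let $D\ge1$, and let $\phi_0,\dots,\phi_D$ be probability densities that vanish wherever $\rho$ does. Let $\phi=\sum_j a_j\phi_j$, where $a_j>0$ and $\sum_j a_j=1$. If*

$$
\int\min\{\phi_j,\phi_{j+1}\}\,d\lambda\ \ge\ \delta>0\qquad(0\le j<D),
$$

*then*

$$
\operatorname{Gap}(R^{[\phi]})\ \ge\ \frac{\delta}{D+\delta}\,\min_{0\le j\le D}a_j\operatorname{Gap}(R^{[\phi_j]}).
$$

Since $\delta\le1\le D$, this implies their Theorem 1.2, where the factor is $\delta/(2D)$.

The remainder of this section gives an example and discusses earlier work; neither is needed for the proofs. Section 2 contains an inequality for $P_H$, from which Section 3 deduces Theorem 1.1. Section 4 proves Theorem 1.2.

**1.1. A cover with large overlap.** We show that for every even $\Theta$, the factor $1/\Theta$ in Theorem 1.1 cannot be replaced by any number larger than $2/\Theta$.

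Let $m$ be even and $0<\varepsilon\le1/3$. Form a tree from two adjacent vertices $b_+,b_-$ and leaves $1,\dots,m$, with half of the leaves attached to each of $b_\pm$. Put $\pi(b_\pm)=\varepsilon$ and $\pi(i)=p:=(1-2\varepsilon)/m$. Let $\pi(x)P(x,y)$ equal $\varepsilon^2$ in each direction along the central edge and $\varepsilon/m$ in each direction along the other edges. Otherwise the chain holds. This defines a kernel, because the probability of moving is $\varepsilon/(1-2\varepsilon)$ at a leaf and $1/2+\varepsilon$ at $b_\pm$. Take $A_i=\{i,b_+,b_-\}$, so that $\Theta=m$.

The function equal to $\pm1$ on the two halves of the tree gives $\operatorname{Gap}(P)\le4\varepsilon^2$. Every off-diagonal entry of $P_H$ equals $2\varepsilon/(m(p+2\varepsilon))$, so $\operatorname{Gap}(P_H)=2\varepsilon/(p+2\varepsilon)$.

Now let $f$ be a function on the path $A_i$ with successive increments $\alpha,\beta$, starting from the leaf. Its variance under $\pi(\,\cdot\mid A_i)$ is at most its mean square distance from $f(i)$. By the Cauchy–Schwarz inequality,

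$$
w_i\operatorname{Var}(f)\le\varepsilon\alpha^2+\varepsilon(\alpha+\beta)^2
\le\Big(2m+\frac1\varepsilon\Big)\Big(\frac{\varepsilon\alpha^2}{m}+\varepsilon^2\beta^2\Big)
=\Big(2m+\frac1\varepsilon\Big)w_i\,\mathcal E_{P_{[A_i]}}(f).
$$

Thus $\operatorname{Gap}(P_{[A_i]})\ge\varepsilon/(1+2m\varepsilon)$, and

$$
\frac{\operatorname{Gap}(P)}{\operatorname{Gap}(P_H)\min_i\operatorname{Gap}(P_{[A_i]})}
\le2(p+2\varepsilon)(1+2m\varepsilon)\longrightarrow\frac2\Theta
\qquad(\varepsilon\to0).
$$

**1.2. Other proofs and related work.** Madras and Randall (2002) reweight $\pi$ and build a simulated tempering chain on $\Omega\times\{1,\dots,m\}$. They then combine an operator theorem of Caracciolo, Pelissetto and Sokal (1992), a result of Madras and Piccioni (1999) on umbrella sampling, and three further comparisons of spectral gaps.

The closest later proof that we know is that of Qin (2025, Proposition 2 and Appendix C.1). It deduces the bound, again with $\Theta^{-2}$, from a general theorem on operators with a "sandwich" factorization, together with a comparison between $P$ and a reweighted kernel. Qin (2026, Corollary 14) gives a related bound for mixtures. The proof below needs no operator theory and no comparison of gaps, and it uses only the chains named in the statement.

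We have not seen the factor $\Theta^{-1}$ stated, but the older methods can also reach it. For instance, one of Madras and Randall's comparisons can be avoided by using the restrictions $P_{[A_i]}$ themselves as the components of the tempering chain. Our main contribution is therefore the proof.

Its general plan is familiar: split a variance into parts within and between pieces, and apply a discrete Poincaré inequality to the local means. Jerrum, Son, Tetali and Vigoda (2004) do this for partitions, Grigor'yan and Saloff-Coste (2005) for overlapping covers in geometric analysis, and Ge, Lee and Risteski (2018) for mixtures. Their hypotheses and constants differ from those of Theorem 1.1. We obtain the required constant by comparing all the local means at a point at once, in (4) below, rather than two at a time.

Our choice of the parameter $t$ in Section 3 is a scalar form of the symmetry of maximal correlation [see Liu, Wong and Kong (1994)]. It replaces the step in which Caracciolo, Pelissetto and Sokal exchange the order of two operators without changing the nonzero spectrum of their product. In Section 4, inequality (9) and the telescoping along $0,\dots,D$ come from Madras and Randall, while the use of component means follows Ge, Lee and Risteski.

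## 2. An inequality for the overlaps

Theorem 1.1 is an identity when $m=1$, so assume $m\ge2$. Write $h=\operatorname{Gap}(P_H)$.

**LEMMA 2.1.** *If $u_1,\dots,u_m$ are real numbers with $\sum_i w_iu_i=0$, then for every $g\in L^2(\pi)$,*

$$
h\sum_i w_iu_i^2\ \le\ \sum_i\int_{A_i}(u_i-g)^2\,d\pi.
\tag{3}
$$

*In particular, $h\le1$.*

**PROOF.** Fix $x$ and put $v_i=u_i-g(x)$. Since $u_i-u_j=v_i-v_j$,

$$
\frac12\sum_{i,j\in I(x)}(u_i-u_j)^2
=|I(x)|\sum_{i\in I(x)}v_i^2-\Big(\sum_{i\in I(x)}v_i\Big)^2
\le\Theta\sum_{i\in I(x)}(u_i-g(x))^2.
\tag{4}
$$

Applying (1) to the chain (2), and then integrating (4) against $\pi$, we get

$$
h\sum_i w_iu_i^2
\le\frac1{2\Theta}\sum_{i,j}\pi[A_i\cap A_j](u_i-u_j)^2
\le\sum_i\int_{A_i}(u_i-g)^2\,d\pi.
$$

For the last assertion, take $g=0$ and any nonzero $u$ with $\sum_i w_iu_i=0$. ∎

## 3. State decomposition

**PROOF OF THEOREM 1.1.** Write $\gamma=\min_i\operatorname{Gap}(P_{[A_i]})$. Let $f\in L^2(\pi)$ have positive variance, and let $u_i=w_i^{-1}\int_{A_i}f\,d\pi$ be its mean on $A_i$. After subtracting a constant from $f$, we may assume that $\sum_i w_iu_i=0$. Put

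$$
T=\sum_i\int_{A_i}f^2\,d\pi,\qquad B=\sum_i w_iu_i^2.
$$

The sets $A_i$ cover $\Omega$, so $T\ge\operatorname{Var}_\pi(f)>0$. For every real $t$, expanding the square gives

$$
\sum_i\int_{A_i}(u_i-tf)^2\,d\pi=B-2tB+t^2T.
\tag{5}
$$

We use this at two values of $t$.

*Within the pieces.* Holding contributes nothing to a Dirichlet form, so (1) applied to $P_{[A_i]}$ gives

$$
\gamma\int_{A_i}(u_i-f)^2\,d\pi\le\frac12\iint_{A_i\times A_i}(f(x)-f(y))^2\,\pi(dx)P(x,dy).
$$

A pair $(x,y)$ belongs to at most $\Theta$ of the sets $A_i\times A_i$. Summing over $i$ and using (5) with $t=1$, we obtain

$$
\gamma\,(T-B)\le\Theta\,\mathcal E_P(f).
\tag{6}
$$

*Between the pieces.* Apply (3) with $g=tf$, where $t=B/T$ is the minimizer of (5). This gives $hB\le B(T-B)/T$. If $B>0$, it follows that

$$
hT\le T-B.
\tag{7}
$$

If $B=0$, then (7) holds because $h\le1$.

Together, (7) and (6) give

$$
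\gamma h\operatorname{Var}_\pi(f)\le\gamma hT\le\gamma(T-B)\le\Theta\,\mathcal E_P(f),
$$

which is the theorem. ∎

**REMARK.** For the original factor $\Theta^{-2}$, the single value $t=1$ suffices. Indeed, (3) with $g=f$ gives $hB\le T-B$. Since $h\le1$ and $T-B\ge0$, we get $hT\le2(T-B)$. With (6), this yields $\operatorname{Gap}(P)\ge\gamma h/(2\Theta)\ge\gamma h/\Theta^2$ when $\Theta\ge2$. When $\Theta=1$, the pieces are disjoint and $h=0$.

## 4. Density decomposition

**PROOF OF THEOREM 1.2.** Let $f$ be square integrable with respect to $\phi$, and hence with respect to each $\phi_j$. Let $u_j$ and $V_j$ be its mean and variance under $\phi_j$, and put $S=\sum_jV_j$. The acceptance rule gives

$$
\mathcal E_{R^{[\zeta]}}(f)=\frac12\iint(f(x)-f(y))^2
\min\Big\{\frac{\zeta(x)}{\rho(x)},\frac{\zeta(y)}{\rho(y)}\Big\}\,\rho(x)\lambda(dx)R(x,dy).
\tag{8}
$$

The minimum of two sums is at least the sum of the termwise minima, so

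$$
\mathcal E_{R^{[\phi]}}(f)\ge\sum_j a_j\,\mathcal E_{R^{[\phi_j]}}(f)\ge S\min_j a_j\operatorname{Gap}(R^{[\phi_j]}).
\tag{9}
$$

It remains to bound $\operatorname{Var}_\phi(f)$ in terms of $S$. Integrating the inequality $(u_j-u_{j+1})^2\le2(f-u_j)^2+2(f-u_{j+1})^2$ against $\min\{\phi_j,\phi_{j+1}\}\,d\lambda$ gives

$$
\delta\,(u_j-u_{j+1})^2\le2(V_j+V_{j+1}).
$$

Let $c$ be the midpoint of the smallest interval containing all the $u_j$. For each $k$, the triangle and Cauchy–Schwarz inequalities give

$$
(u_k-c)^2\le\frac14\Big(\sum_{j=0}^{D-1}|u_j-u_{j+1}|\Big)^2
\le\frac D4\sum_{j=0}^{D-1}(u_j-u_{j+1})^2\le\frac{DS}{\delta}.
$$

Therefore

$$
\operatorname{Var}_\phi(f)\le\int(f-c)^2\phi\,d\lambda=\sum_k a_k\big(V_k+(u_k-c)^2\big)\le\Big(1+\frac D\delta\Big)S.
$$

Combining this with (9) completes the proof. ∎
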